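# A Short Proof of the Validity of the Blockwise Bootstrapped Empirical Process under Summable φ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Shin and Song (2001) proved that the blockwise bootstrapped empirical process converges weakly, almost surely, for stationary $p$-dimensional sequences with continuous marginals and summable $\phi$-mixing coefficients, provided the block length satisfies $l\to\infty$ and $l=O(n^{1/2-\varepsilon})$. We give a short, self-contained proof. It consists of one Hoeffding-type inequality, applied twice, and one dyadic chain. Under the same assumptions on the sequence, the proof covers every block length with $l\to\infty$ and $l=o(n/(\log n)^{14})$.

*Keywords:* Block bootstrap, multivariate empirical process, $\phi$-mixing, chaining

## 1. Introduction

Resampling single observations destroys the serial dependence of a time series, so Efron's bootstrap generally gives the wrong limiting variance for such data. The block bootstrap of Künsch (1989) repairs this by drawing $k$ stretches of $l$ consecutive observations from the sample. Its validity for the empirical process is of particular interest, since many statistics are smooth functionals of the empirical distribution function.

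For real-valued $\alpha$-mixing sequences this question was treated by Naik-Nimbalkar and Rajarshi (1994) and by Peligrad (1998). Radulović (1996) considered VC classes under $\beta$-mixing. For $p$-dimensional vectors, Bühlmann (1994) obtained almost sure validity when $\sum_i(i+1)^{8p+7}\alpha^{1/2}(i)<\infty$, $l\to\infty$ and $l=O(n^{1/2-\varepsilon})$. Kim, Shin and Song (2001) showed that, for the same block lengths and continuous marginals, the dimension-free condition $\sum_i\phi(i)<\infty$ is enough. Theirs is the only proof of that theorem known to us. It goes through eight lemmas, mostly moment estimates of high order, draws on arguments of Doob (1953) and an inequality of Kim (1999), and leaves the remaining steps to Bühlmann's paper.

Here we prove their theorem from the definition of $\phi$-mixing. The bootstrap mean and second moment of a block sum are moving averages of the data. We first apply a Hoeffding-type inequality inside a block, which shows that the normalized block sums are at most $\log n$. We then apply it across the sample, which shows that the two moving averages are close to their expectations. The failure probabilities are smaller than every power of $n$, so a union bound covers a grid of mesh about $1/n$ in any dimension. Everything after that concerns bounded independent variables. No high-order moments of block sums are needed. The separate estimate for the oscillation of the bootstrap mean between grid points (Lemmas 3.7 and 3.8 of Kim, Shin and Song) also disappears, because the passage from the grid to the whole cube is just the last link of the chain.

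The individual tools are not new. Controlling bootstrap variances almost surely on a grid is the plan of Bühlmann (1994). Deducing tightness from such variance bounds by chaining is also the approach of Naik-Nimbalkar and Rajarshi (1994) and Peligrad (1998). Lemma 3.1 below is a variant of the known Hoeffding inequalities for uniformly mixing sequences, obtained by the usual martingale method; see Rio (2000) and Kontorovich and Ramanan (2008). Lemma 3.3, and the Vapnik–Chervonenkis count used for the last link, are standard; see van der Vaart and Wellner (1996, Sections 2.2 and 2.6). Our contribution is the short way of combining these tools, and the wider range of block lengths that results.

Section 2 fixes the notation and states the theorem. Section 3 contains three lemmas and the proof.

## 2. Preliminaries and statement of the main result

Let $\{\mathbf X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$ whose coordinates have continuous distribution functions $F^{(1)},\dots,F^{(p)}$. Its mixing coefficients are

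$$\phi(\nu)=\sup\{|P(B\mid A)-P(B)|:\ A\in\sigma(\mathbf X_i: i\le0),\ P(A)>0,\ B\in\sigma(\mathbf X_i:i\ge \nu)\},$$

and our dependence condition is

$$\Phi:=1+\sum_{\nu\ge1}\phi(\nu)<\infty. \tag{2.1}$$

Put $\mathbf Y_i=(F^{(1)}(X_{i1}),\dots,F^{(p)}(X_{ip}))$. These vectors lie in $E^p=[0,1]^p$ and have uniform coordinates. Write $G(f)=Ef(\mathbf Y_0)$ and $f_{\mathbf t}(\mathbf y)=1_{[\mathbf y\le\mathbf t]}$, where the order is coordinatewise. With $|\cdot|$ denoting the maximum norm,

$$G(|f_{\mathbf t}-f_{\mathbf s}|)\le p\,|\mathbf t-\mathbf s|. \tag{2.2}$$

Let $W$ be the centered Gaussian process on $E^p$ with covariance

$$\Gamma(\mathbf s,\mathbf t)=\sum_{\nu\in\mathbb Z}\operatorname{Cov}\big(f_{\mathbf s}(\mathbf Y_0),f_{\mathbf t}(\mathbf Y_\nu)\big).$$

We check in Section 3 that $W$ exists and may be taken continuous. It is the weak limit of the ordinary empirical process (Yokoyama, 1980), although we do not use this fact.

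Given a block length $l=l(n)$, let $k=\lfloor n/l\rfloor$. Let $S_1,\dots,S_k$ be uniform on $\{0,\dots,n-l\}$, independent of each other and of the data. A star on $P$, $E$, Var or Cov indicates that the data are held fixed. The bootstrapped distribution function and empirical process are

$$G_n^*(\mathbf t)=\frac1{kl}\sum_{b=1}^k\sum_{a=S_b+1}^{S_b+l}f_{\mathbf t}(\mathbf Y_a),\qquad W_n^*(\mathbf t)=(kl)^{1/2}\,[G_n^*(\mathbf t)-E^*G_n^*(\mathbf t)].$$

Kim, Shin and Song take $n=kl$, and in that case $W_n^*$ is exactly their process.

**Theorem 1.** *Suppose that the stationary sequence $\{\mathbf X_i\}$ has continuous marginals and satisfies (2.1), and that*

$$l(n)\to\infty,\qquad l(n)=o\big(n/(\log n)^{14}\big). \tag{2.3}$$

*Then, for almost every realization of the data, $W_n^*$ converges weakly under $P^*$ to $W$ in the Skorohod $J_1$-topology of $D(E^p)$. In particular, this holds if $l(n)\to\infty$ and $l(n)=O(n^{1/2-\varepsilon})$ for some $0<\varepsilon<1/2$.*

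The space $D(E^p)$ is described in Bickel and Wichura (1971). The only property of its $J_1$-metric that we need is that it is bounded by the uniform distance $\|x-y\|=\sup_{\mathbf t}|x(\mathbf t)-y(\mathbf t)|$. We also use three textbook results.

* *Azuma's inequality* (Azuma, 1967). If $\Delta_b$ are martingale differences with $|\Delta_b|\le c_b$, then $P(|\sum_b\Delta_b|>y)\le2\exp\{-y^2/(2\sum_bc_b^2)\}$ for $y>0$.
* *Lindeberg's theorem.* Row sums of independent centered random vectors converge in law to $N(0,\Sigma)$ if their covariance matrices tend to $\Sigma$ and the summands in row $n$ are bounded by a constant that tends to zero.
* *Kolmogorov's continuity theorem.* A process $\xi$ on $E^p$ with $E|\xi(\mathbf t)-\xi(\mathbf s)|^{\gamma}\le C|\mathbf t-\mathbf s|^{p+1}$ for some $\gamma,C>0$ has a continuous version.

## 3. Proof and Technical Lemmas

The assumptions of Theorem 1 hold throughout. All functions are measurable, and $C$ denotes constants depending only on $p$ and $\Phi$. Set

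$$L=\log n,\qquad \delta_n=L^3(l/n)^{1/2},$$

so that the second condition in (2.3) reads $L^4\delta_n\to0$.

Mixing enters through one inequality. Let $\nu\ge1$, let $Z$ be a function of $(\mathbf Y_a)_{a\ge i+\nu}$ with $|Z|\le1$, and let $\mathcal A$ be a sub-$\sigma$-field of $\sigma(\mathbf Y_a:a\le i)$. The definition of $\phi$ gives $|E(Z\mid A)-EZ|\le2\phi(\nu)$ for every $A\in\mathcal A$ of positive probability. Hence

$$|E(Z\mid\mathcal A)-EZ|\le2\phi(\nu)\quad\text{a.s.} \tag{3.1}$$

For bounded $f$ on $E^p$, define the normalized block sums

$$U_i(f)=l^{-1/2}\sum_{a=i+1}^{i+l}\{f(\mathbf Y_a)-G(f)\},\qquad U^*(f)=U_{S_1}(f),$$

and put

$$W_n^*(f)=k^{-1/2}\sum_{b=1}^k\{U_{S_b}(f)-E^*U^*(f)\}. \tag{3.2}$$

Then $W_n^*(f_{\mathbf t})=W_n^*(\mathbf t)$. The variable $W_n^*(f)$ is linear in $f$, and it depends on $f$ only through $f(\mathbf Y_1),\dots,f(\mathbf Y_n)$, because $G(f)$ cancels.

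If $|f|,|g|\le1$ and $\nu\ge1$, conditioning on $\mathbf Y_0$ and using (3.1) gives $|\operatorname{Cov}(f(\mathbf Y_0),g(\mathbf Y_\nu))|\le2\phi(\nu)G(|f|)$. Since

$$E[U_0(f)U_0(g)]=\sum_{|\nu|<l}(1-|\nu|/l)\operatorname{Cov}(f(\mathbf Y_0),g(\mathbf Y_\nu)),$$

we obtain, using dominated convergence for the limit,

$$E[U_0(f)^2]\le4\Phi\,G(|f|),\qquad E[U_0(f_{\mathbf s})U_0(f_{\mathbf t})]\to\Gamma(\mathbf s,\mathbf t). \tag{3.3}$$

Thus $\Gamma$ is a covariance function, and $E|W(\mathbf t)-W(\mathbf s)|^2\le C|\mathbf t-\mathbf s|$ by (2.2). As $W$ is Gaussian, Kolmogorov's theorem applies with $\gamma=2p+2$, and we take $W$ continuous.

**Lemma 3.1.** *Let $d$ and $q$ be positive integers with $2d\le q$. For $0\le i\le q-d$, let $Z_i$ be a function of $(\mathbf Y_{i+1},\dots,\mathbf Y_{i+d})$ with $|Z_i|\le1$, and let $\bar Z$ be the average of the $Z_i$. Then, with $c=(16\Phi)^{-2}$,*

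$$P\big(|\bar Z-E\bar Z|>x\,(d/q)^{1/2}\big)\le2e^{-cx^2},\qquad x>0.$$

*Proof.* Reveal the data $d$ observations at a time. Let $\mathcal A_b=\sigma(\mathbf Y_1,\dots,\mathbf Y_{bd})$, with $\mathcal A_0$ trivial. Then $\bar Z-E\bar Z$ is the sum of the martingale differences

$$\Delta_b=E(\bar Z\mid\mathcal A_b)-E(\bar Z\mid\mathcal A_{b-1}),\qquad 1\le b\le\lceil q/d\rceil.$$

Consider $|E(Z_i\mid\mathcal A_b)-E(Z_i\mid\mathcal A_{b-1})|$. It vanishes for $i\le(b-2)d$. It is at most $2$ for the fewer than $2d$ indices with $(b-2)d<i<bd$. By (3.1), it is at most $4\phi(i+1-bd)$ for $i\ge bd$. Therefore

$$|\Delta_b|\le\frac{4d+4\sum_{\nu\ge1}\phi(\nu)}{q-d+1}\le\frac{8\Phi d}{q}.$$

There are at most $2q/d$ differences, so the squares of these bounds add up to at most $128\Phi^2d/q$. Now apply Azuma's inequality. □

**Lemma 3.2.** *Let $\mathcal F_n$ be nonrandom sets of functions $E^p\to[-1,1]$ whose cardinalities are bounded by a polynomial in $n$. Almost surely, for all large $n$ and all $f\in\mathcal F_n$,*

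$$\max_{0\le i\le n-l}|U_i(f)|\le L,\qquad \big|E^*[U^*(f)^r]-E[U_0(f)^r]\big|\le2\delta_n\quad(r=1,2). \tag{3.4}$$

*Proof.* Let $n$ be so large that $2\le l\le n/2$. Fix $f\in\mathcal F_n$, write $U_i=U_i(f)$, and put $V_i=U_i1_{[|U_i|\le L]}$. Stationarity and Lemma 3.1, with $(d,q)=(1,l)$, $Z_i=f(\mathbf Y_{i+1})$ and $x=L$, give

$$P(|U_i|>L)\le2e^{-cL^2}.$$

The same lemma, with $(d,q)=(l,n)$, $Z_i=(V_i/L)^r$ and $x=L$, gives

$$P\Big(\Big|\frac1{n-l+1}\sum_{i=0}^{n-l}V_i^r-EV_0^r\Big|>\delta_n\Big)\le2e^{-cL^2}.$$

As $f$, $i$ and $r$ vary there are polynomially many such events, while $e^{-cL^2}=n^{-c\log n}$. By the Borel–Cantelli lemma, almost surely none of them occurs for large $n$. In that case $V_i=U_i$ for all $0\le i\le n-l$, so the average in the last display equals $E^*[U^*(f)^r]$. Finally, $|U_0|\le2l^{1/2}$, so for large $n$, uniformly in $f$,

$$|EU_0^r-EV_0^r|\le8l\,e^{-cL^2}\le n^{-1/2}\le\delta_n .\qquad\square$$

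**Lemma 3.3.** *Fix the data. Suppose that each of $M$ functions $h$ satisfies $|U^*(h)|\le K$ and $E^*[U^*(h)^2]\le v$. Then, for $0<\lambda\le k^{1/2}/(2K)$,*

$$E^*\max_h|W_n^*(h)|\le\lambda^{-1}\log(2M)+\lambda v .$$

*Proof.* By (3.2), $\pm\lambda W_n^*(h)$ is a sum of $k$ independent centered terms, each bounded by $1$ and of variance at most $\lambda^2v/k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $E^*e^{\pm\lambda W_n^*(h)}\le e^{\lambda^2v}$. Jensen's inequality now gives

$$\exp\big(\lambda E^*\max_h|W_n^*(h)|\big)\le\sum_{h}\sum_{\pm}E^*e^{\pm\lambda W_n^*(h)}\le2Me^{\lambda^2v}.\qquad\square$$

**Proof of Theorem 1.** Let $T_j=\{0,2^{-j},2\cdot2^{-j},\dots,1\}^p$, and let $\pi_j\mathbf t\in T_j$ be obtained by rounding each coordinate of $\mathbf t$ down. Put $J=\lceil\log_2n\rceil$ and

$$\mathcal F_n=\{f_{\mathbf t},\ f_{\mathbf t}-f_{\mathbf s}:\ \mathbf s,\mathbf t\in T_J\}.$$

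This set has $O(n^{2p})$ elements. By Lemma 3.2, almost every realization of the data satisfies (3.4) for all large $n$. Fix such a realization and an integer $m\ge1$, and let $n$ be large, so that in particular $J\ge m$.

*Step 1: convergence on $T_m$.* Since $EU_0(f)=0$, (3.4) gives $\operatorname{Var}^*W_n^*(f)=\operatorname{Var}^*U^*(f)=E[U_0(f)^2]+o(1)$ uniformly on $\mathcal F_n$. Apply this to $f_{\mathbf s}$, $f_{\mathbf t}$ and $f_{\mathbf t}-f_{\mathbf s}$ with $\mathbf s,\mathbf t\in T_m$. Polarization and (3.3) yield $\operatorname{Cov}^*(W_n^*(\mathbf s),W_n^*(\mathbf t))\to\Gamma(\mathbf s,\mathbf t)$. The summands in (3.2) are bounded by $2Lk^{-1/2}\to0$. Hence, by Lindeberg's theorem,

$$(W_n^*(\mathbf t))_{\mathbf t\in T_m}\Longrightarrow(W(\mathbf t))_{\mathbf t\in T_m}. \tag{3.5}$$

*Step 2: the chain.* Write $f_{\mathbf t}-f_{\pi_m\mathbf t}=\sum_{j=m}^Jh_{j,\mathbf t}$, where the links are

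$$h_{j,\mathbf t}=f_{\pi_{j+1}\mathbf t}-f_{\pi_j\mathbf t}\quad(j<J),\qquad h_{J,\mathbf t}=f_{\mathbf t}-f_{\pi_J\mathbf t}.$$

We first count the links. Let $M_j$ be the number of distinct random variables $W_n^*(h_{j,\mathbf t})$ as $\mathbf t$ ranges over $E^p$. For $j<J$ the link is determined by $\pi_{j+1}\mathbf t$, so $M_j\le(2^{j+1}+1)^p$. For $j=J$, note that the data cut each coordinate axis into at most $n+1$ intervals, so the vector $(f_{\mathbf t}(\mathbf Y_a))_{1\le a\le n}$ takes at most $(n+1)^p$ values. Thus $M_J\le(n+1)^{2p}\le(2^J+1)^{2p}$. In both cases

$$\log(2M_j)\le Cj .$$

Next we bound their size. For every link $h=h_{j,\mathbf t}$ there is $g\in\mathcal F_n$ with

$$G(|g|)\le p2^{-j},\qquad |U^*(h)|\le|U^*(g)|+pn^{-1/2}. \tag{3.6}$$

For $j<J$, take $g=h$ and use (2.2). For $j=J$, take $g=f_{\mathbf u}-f_{\pi_J\mathbf t}$, where $\mathbf u\in T_J$ is $\mathbf t$ rounded up. Then $0\le h\le g$ and $G(g)\le p2^{-J}\le p/n$. So (3.6) follows from

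$$-l^{1/2}G(g)\le U^*(h)\le U^*(g)+l^{1/2}G(g).$$

Combining (3.6) with (3.3) and (3.4), we find that for large $n$ every link at level $j$ satisfies

$$|U^*(h)|\le2L,\qquad E^*[U^*(h)^2]\le2(4\Phi p2^{-j}+2\delta_n)+2p^2/n\le C(2^{-j}+\delta_n).$$

Now apply Lemma 3.3 at level $j$, to one link for each of the $M_j$ variables, with $K=2L$ and $\lambda=j^3$. This choice is allowed for all $j\le J$ once $n$ is large, because $J=O(L)$ and $L^4k^{-1/2}\to0$. Summing over the levels gives

$$E^*\|W_n^*-W_n^*\circ\pi_m\|\le C\sum_{j=m}^J\big(j^{-2}+j^32^{-j}+j^3\delta_n\big)\le C\big(m^{-1}+J^4\delta_n\big), \tag{3.7}$$

and $J^4\delta_n\to0$ by (2.3).

*Step 3: conclusion.* Let $\psi:D(E^p)\to[-1,1]$ be $1$-Lipschitz for the $J_1$-metric, and hence for $\|\cdot\|$. The step function $x\circ\pi_m$ lies in $D(E^p)$, and $\psi(x\circ\pi_m)$ is a bounded continuous function of $(x(\mathbf t))_{\mathbf t\in T_m}$. So (3.5) gives $E^*\psi(W_n^*\circ\pi_m)\to E\psi(W\circ\pi_m)$. Together with (3.7), this yields

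$$\limsup_{n\to\infty}|E^*\psi(W_n^*)-E\psi(W)|\le Cm^{-1}+E\min\{2,\|W-W\circ\pi_m\|\}.$$

The right side tends to zero as $m\to\infty$, because the paths of $W$ are uniformly continuous. The realization of the data was fixed before $m$ and $\psi$ were chosen, and bounded Lipschitz functions determine weak convergence. This proves the theorem. □
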